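# Sharp Thresholds for a Facet-Lifting Successive Convex Relaxation Method on LCP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kojima and Tunçel proposed a relaxation method for Linear Complementarity Problems (LCPs) that lifts one inequality at a time, and stated that it reaches the convex hull in $\ell$ iterations for every LCP of order $\ell$. We show that this is true for $\ell\le3$ and false for every $\ell\ge4$. Suppose that $r$ irredundant inequalities may be combined before lifting. If $r\ge\lfloor\ell/2\rfloor$, suitable combinations give convergence in $\ell$ iterations. For every smaller $r$, no point is ever cut off on an explicit LCP whose matrix is arbitrarily close to the identity. On feasible LCPs with independent standard normal data, the value of $r$ needed to obtain even one cut has order $\sqrt\ell/\ln\ell$ in probability. Finally, the convex hull has $2^{\Theta(\ell^2)}$ facets in the worst case.

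## 1 Introduction, lifting of facets and the width of a method

The linear complementarity problem is a classical model in optimization and game theory; see [6]. Given $M\in R^{\ell\times\ell}$ and $q\in R^\ell$, it asks for $x\ge0$ such that $s=Mx+q\ge0$ and $x_js_j=0$ for all $j$. It is called *feasible* if the linear constraints alone have a solution.

Kojima and Tunçel [14] studied several Successive Convex Relaxation Methods for this problem. One of them, their Algorithm 4.1, needs neither 0-1 variables nor matrix variables. It solves two LP problems for each current inequality and each complementary pair. Their Theorem 4.1 states that it reaches the convex hull in $\ell$ iterations. (All references are to the preprint version of [14].) In this paper, we determine how far such a method can go.

We work in homogeneous form. Let
$$
\mathcal K_0\equiv\{(x,s,\alpha)\in R_+^{2\ell+1}: s=Mx+q\alpha\},\qquad
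F\equiv\{v\in\mathcal K_0: x_js_j=0\ \ \forall j\}.
$$
The solutions of the LCP are the points of $F$ with $\alpha=1$. A *form* is a linear function on the linear span of $\mathcal K_0$, and we identify a form $u$ with the inequality $u\ge0$. The $2\ell+1$ forms $x_j,s_j,\alpha$ are the *coordinates*. For a polyhedral cone $\mathcal K\subseteq\mathcal K_0$, define
$$
D_j(\mathcal K)\equiv(\mathcal K\cap\{x_j=0\})+(\mathcal K\cap\{s_j=0\}),\qquad
D(\mathcal K)\equiv\bigcap_{j=1}^{\ell}D_j(\mathcal K).
$$
For a form $u$ valid on $\mathcal K$, consider the LP problems
$$
\begin{aligned}
\beta_j(u)&\equiv\min\{u(v):v\in\mathcal K,\ x_j=1,\ s_j=0\},\\
\gamma_j(u)&\equiv\min\{u(v):v\in\mathcal K,\ x_j=0,\ s_j=1\}.
\end{aligned}\tag{1}
$$
If both are feasible, then their values are nonnegative, and the *lift*
$$
u-\beta_j(u)x_j-\gamma_j(u)s_j
$$
is valid on $D_j(\mathcal K)$. If the first is infeasible, then $D_j(\mathcal K)=\mathcal K\cap\{x_j=0\}$. If the second is infeasible, then $D_j(\mathcal K)=\mathcal K\cap\{s_j=0\}$.

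**Algorithm 1.1.** (The method of width $r\ge1$)

- **Step 0:** Let $\mathcal F_0$ contain one defining coordinate for each facet of $\mathcal K_0$. Let $k=0$.
- **Step 1:** Choose a minimal subset $\mathcal B_k\subseteq\mathcal F_k$ describing $\mathcal K_k$. Let $\mathcal U_k$ consist of $\mathcal F_k$ and any finite number of nonnegative combinations, each of at most $r$ members of $\mathcal B_k$.
- **Step 2:** Start with $\mathcal F_{k+1}=\mathcal F_k$. For every $u\in\mathcal U_k$ and every $j$, solve (1) over $\mathcal K_k$. Add $-x_j$ to $\mathcal F_{k+1}$ if the first problem is infeasible, $-s_j$ if the second is, and the lift of $u$ if neither is.
- **Step 3:** Let $\mathcal K_{k+1}$ be the cone described by $\mathcal F_{k+1}$. Increase $k$ by one and return to Step 1.

Only irredundant inequalities are combined, since otherwise repeated combination would make the bound $r$ meaningless. Every run satisfies
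$$
\mathcal K_k\supseteq\mathcal K_{k+1}\supseteq D(\mathcal K_k)\supseteq\mathrm{c.hull}(F).\tag{2}
$$

For $r=1$, the combinations are just multiples of members of $\mathcal F_k$, and we recover Algorithm 4.1 of [14]. That algorithm also carries the normalization $e^Tx+e^Ts+\alpha\le1$, where $e$ is the vector of all ones, and it solves (1) with an additional homogenizing variable. This variable can always be chosen to make the normalization tight. Hence the normalization is its own lift and does not affect the other LP problems. The relaxation $C_k$ of [14] is therefore our $\mathcal K_k$ intersected with the normalization.

We prove the following.

1. Width $r$ permits convergence on all LCPs of order $\ell$ if and only if $r\ge\lfloor\ell/2\rfloor$ (Theorems 2.2 and 3.3). In particular, Theorem 4.1 of [14] holds exactly for $\ell\le3$. Theorem 3.1 of [14], on the 0-1 formulation, is not affected.
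2. The failure is typical. On feasible LCPs with independent standard normal data, width $o(\sqrt\ell/\ln\ell)$ never cuts off a point, with probability tending to one. This order is best possible (Theorem 4.5).
3. No other rule for computing the new inequalities can give convergence in $\ell$ iterations for all LCPs, if the list grows by only a polynomial factor per iteration (Theorem 5.1).

Lifting as in (1) is the complementarity analog of coefficient strengthening; see Andersen and Pochet [1]. The closest earlier result that we know is due to Qu and Lee [17]. They show that optimal big-$M$ liftings of facets describe the extended convex hull of a disjunction of polytopes in $R^d$ when $d\le2$, but not always when $d=3$. Their result concerns facets missed in one round of lifting single inequalities. Our lower bounds allow combinations and arbitrarily many rounds, and they exclude every cut. For other convexification procedures for complementarity constraints, see Nguyen, Richard and Tawarmalani [16].

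Our explicit examples are cones over duals of cyclic polytopes [8]. Morris [15] and Savani and von Stengel [18] used these polytopes for lower bounds on complementary pivoting.

Faces of random cones, in closely related models, were studied by Donoho and Tanner [7], Hug and Schneider [12], and Godland, Kabluchko and Thäle [9]. An LCP lies at their critical ratio of two inequalities per dimension. There, for fixed $\kappa$, the expected fraction of $\kappa$-sets that fail to give a face has order $\ell^{-1/2}$ [9, 12]. This is too large for a union bound. We need all $\kappa$-sets to give faces simultaneously, and Section 4 proves this by a different argument.

## 2 The method of width $\lfloor\ell/2\rfloor$ applied to an arbitrary LCP

We begin with the positive result. Its proof counts the nonzero multipliers in a basic solution of the cut-generating system, as Balas and Perregaard [3] do for 0-1 problems.

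**Lemma 2.1.** *If $r\ge\lfloor\ell/2\rfloor$, then $\mathcal U_k$ can be chosen so that $\mathcal K_{k+1}=D(\mathcal K_k)$.*

*Proof:* By (2), it suffices to ensure $\mathcal K_{k+1}\subseteq D_j(\mathcal K_k)$ for each $j$. This is automatic if a problem in (1) is infeasible, so assume that both are feasible.

Let $\mathcal B_k=\{g_1,\dots,g_N\}$. Let $\Gamma$ be the cone of all $(\lambda,\mu,a,b)\in R_+^{2N+2}$ satisfying the identity of forms
$$
\sum_i\lambda_ig_i-ax_j=\sum_i\mu_ig_i-bs_j.\tag{3}
$$
Denote the common value by $y$. By Farkas' Lemma, the forms $y$ so obtained are exactly those valid on both $\mathcal K_k\cap\{x_j\le0\}$ and $\mathcal K_k\cap\{s_j\le0\}$. Hence $D_j(\mathcal K_k)$ is described by the forms $y$ of the finitely many extreme rays of $\Gamma$.

Fix an extreme ray. If $a=0$ or $b=0$, then $y$ is already valid on $\mathcal K_k$. Suppose $a,b>0$. The identity (3) consists of at most $\ell+1$ scalar equations, so the ray has at most $\ell+2$ nonzero entries. Thus $\lambda$ and $\mu$ together have at most $\ell$ nonzero entries. By symmetry, assume that $\lambda$ has at most $\lfloor\ell/2\rfloor$.

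Put $u=\sum_i\lambda_ig_i$ into $\mathcal U_k$. Since $u-ax_j$ is valid on $\mathcal K_k\cap\{s_j=0\}$, we have $\beta_j(u)\ge a$. So, on $\mathcal K_{k+1}$,
$$
y=u-ax_j\ \ge\ u-\beta_j(u)x_j-\gamma_j(u)s_j\ \ge\ 0 .
$$
Doing this for every extreme ray and every $j$ proves the lemma. ∎

**Theorem 2.2.** *Let $r\ge\max\{1,\lfloor\ell/2\rfloor\}$. For every LCP of order $\ell$, the choice in Lemma 2.1 gives $\mathcal K_\ell=\mathrm{c.hull}(F)$. In particular, Theorem 4.1 of [14] holds for $\ell\le3$.*

*Proof:* We use Balas' argument for facial disjunctions [2]. Let $H_k$ be the convex hull of the points of $\mathcal K_0$ with $x_js_j=0$ for all $j\le k$. A coordinate vanishes on a sum of points of $\mathcal K_0$ only if it vanishes on each summand. Hence $D_{k+1}(H_k)=H_{k+1}$. By Lemma 2.1 and induction, $\mathcal K_k\subseteq H_k$. Since $H_\ell=\mathrm{c.hull}(F)$, the first claim follows from (2). For $\ell\le3$ we may take $r=1$. ∎

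No width reduces the worst-case number of iterations below $\ell$. For $M=2ee^T-I$ and $q=-e$, the cone $\mathcal K_0$ is the homogenization of $\{x\in[0,1]^\ell:e^Tx\ge1/2\}$, and $D$ is the usual lift-and-project closure. This polytope is known to need $\ell$ rounds [5, 10].

The proof in [14] argues that lifting facets is enough. It relies on the claim that the facet inequalities composing a valid inequality have a common minimizer in (1). This claim fails. For example, let $\ell=4$,
$$
s_1=x_1+x_2-x_3-x_4+\alpha,\qquad s_2=s_3=s_4=0 .
$$
Then $\beta_1(x_3)=\beta_1(x_4)=0$, whereas $\beta_1(x_3+x_4)=1$. In the next section, we show that the conclusion fails as well.

## 3 Methods of smaller width applied to LCPs with neighborly relaxations

We call $\mathcal K_0$ *$\kappa$-neighborly* if, for every set $S$ of at most $\kappa$ coordinates, some point of $\mathcal K_0$ has exactly $S$ as its set of zero coordinates. (This corresponds to neighborliness of the dual cone.)

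**Lemma 3.1.** *Let $\mathcal K_0$ be $(r+t)$-neighborly and let $J$ be a set of at most $t$ indices. Let $y=\sum_c\nu_c\,c$ be a linear combination of the coordinates with at most $r$ positive coefficients. If $y$ is valid on $\{v\in\mathcal K_0:x_js_j=0\ \forall j\in J\}$, then all $\nu_c$ are nonnegative.*

*Proof:* Suppose $\nu_a<0$. Let $S$ consist of the coordinates with positive coefficients and, for each $j\in J$, one of $x_j,s_j$ different from $a$. Then $|S|\le r+t$ and $a\notin S$. A point $v\in\mathcal K_0$ with zero set $S$ is complementary on $J$. However, $y(v)\le\nu_a\,a(v)<0$, a contradiction. ∎

**Lemma 3.2.** *If $\mathcal K_0$ is $(r+1)$-neighborly, then every run of width $r$ has $\mathcal K_k=\mathcal K_0$ for all $k$.*

*Proof:* Since $\mathcal K_0$ is 1-neighborly, it has dimension $\ell+1$, the coordinates define distinct facets, and all problems (1) over $\mathcal K_0$ are feasible.

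We show by induction that $\mathcal K_k=\mathcal K_0$ and that every member of $\mathcal F_k$ is a nonnegative combination of at most $r$ coordinates. This holds for $k=0$. Suppose it holds for $k$. The minimal description $\mathcal B_k$ of $\mathcal K_0$ consists of positive multiples of the coordinates. So every $u\in\mathcal U_k$ is a nonnegative combination of at most $r$ coordinates.

Lifting only decreases coefficients. By Lemma 3.1 with $t=1$, every lift of $u$ is again a nonnegative combination of at most $r$ coordinates. In particular, it is valid on $\mathcal K_0$. ∎

**Theorem 3.3.** *Let $\ell\ge4$ and $1\le r<\lfloor\ell/2\rfloor$. On each of the following LCPs of order $\ell$, every run of width $r$ has $\mathcal K_k=\mathcal K_0$ for all $k$, and $\dim\mathcal K_0=\ell+1$.*

*(i) The LCP given, for any $0<\varepsilon\le1/2$, by*
$$
M_{ij}=\frac{(-1)^{i+j}\,\varepsilon}{i-j+\varepsilon},\qquad q_i=(-1)^{\ell-i}.
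$$
*Here $x^TMx>0$ for all $x\neq0$, $\|M-I\|_2\le5\varepsilon$, and $F$ is a single ray.*

*(ii) An LCP with rational data, constructed below, that has no solution.*

*Proof:* Fix $2\ell$ distinct positive numbers, called nodes, and divide them into $\ell$ ordered pairs. For a polynomial $p$ of degree at most $\ell$, let $x_j$ and $s_j$ be fixed positive multiples of its values at the two nodes of pair $j$. Let $\alpha$ be a fixed positive multiple of its coefficient of $t^\ell$. By interpolation, $p\mapsto(x,\alpha)$ is a linear isomorphism. Hence $s=Mx+q\alpha$ for a unique $(M,q)$.

The resulting cone $\mathcal K_0$ is $\lfloor\ell/2\rfloor$-neighborly. Indeed, let $|S|\le\lfloor\ell/2\rfloor$, and let $p_S$ be the product of $(t-\tau)^2$ over the nodes $\tau$ of the coordinates in $S\setminus\{\alpha\}$. If $\alpha\in S$, take $p=p_S$, which has degree less than $\ell$. Otherwise, take $p=t^{\ell-2|S|}p_S$. In both cases the coordinates in $S$ vanish and the others are positive. So Lemma 3.2 applies, and it remains to choose the pairs.

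(i) Take the pairs $(j,j+\varepsilon)$. Let $\omega(t)=\prod_{j=1}^\ell(t-j)$, let $c$ be the coefficient of $t^\ell$ in $p$, and put
$$
x_j=\frac{p(j)}{|\omega'(j)|},\qquad s_j=\frac{\varepsilon\,p(j+\varepsilon)}{|\omega(j+\varepsilon)|},\qquad\alpha=\varepsilon c .
$$
Both $\omega'(j)$ and $\omega(j+\varepsilon)$ have sign $(-1)^{\ell-j}$. Evaluating
$$
\frac{p(t)}{\omega(t)}=c+\sum_j\frac{p(j)}{\omega'(j)(t-j)}
$$
at $t=i+\varepsilon$ gives the stated $M$ and $q$.

Direct integration shows that
$$
M_{ij}=\frac1{2\pi}\int_{-\pi}^{\pi}\sigma(\phi)\exp(\mathrm i(i-j)\phi)\,d\phi,\qquad
\sigma(\phi)\equiv\frac{\pi\varepsilon}{\sin\pi\varepsilon}\exp(\mathrm i\varepsilon\phi),
$$
where $\mathrm i=\sqrt{-1}$. Thus $M$ is a Toeplitz matrix with symbol $\sigma$. Since $\operatorname{Re}\sigma>0$ on $(-\pi,\pi)$, we have $x^TMx>0$ for $x\ne0$. Also,
$$
\|M-I\|_2\le\sup|\sigma-1|\le\Big(\frac{\pi\varepsilon}{\sin\pi\varepsilon}-1\Big)+\pi\varepsilon\le5\varepsilon .
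$$
An LCP with a positive definite matrix has exactly one solution [6]. A point of $F$ with $\alpha=0$ satisfies $x^TMx=0$, so it is zero. Hence $F$ is a ray.

(ii) Let $n=2\ell-6$. Take all the multiples equal to one, and take the pairs
$$
(1,2),\ \dots,\ (n-1,n),\quad(n+1,n+4),\quad(n+2,n+3),\quad(n+5,n+6).
$$
A solution would be a monic polynomial $p$ of degree $\ell$ that is nonnegative at all nodes and has a root in each pair. It would then have exactly one root in each pair, all simple, and no other roots.

Exactly one root exceeds $n+4$, so $p(n+4)\le0$. Hence $n+4$ is a root and $n+1$ is not. Exactly three roots exceed $n+1$, so $p(n+1)<0$, a contradiction. ∎

For $\ell=4$ and $\varepsilon=1/2$, part (i) gives the following counterexample to Theorem 4.1 of [14], of the smallest possible order:
$$
M=\begin{pmatrix}1&1&-1/3&1/5\\-1/3&1&1&-1/3\\1/5&-1/3&1&1\\-1/7&1/5&-1/3&1\end{pmatrix},\qquad
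q=\begin{pmatrix}-1\\1\\-1\\1\end{pmatrix}.
$$
In part (ii), every relaxation contains points with $\alpha>0$, so the method never detects that the LCP is unsolvable. Lemma 3.1 also shows that lifting $t$ complementary pairs simultaneously yields no cut on these examples when $r+t\le\lfloor\ell/2\rfloor$.

## 4 The method applied to LCPs with Gaussian data

In this section, $G\equiv[M\ \ q]$ has independent standard normal entries. We write $z=(x,\alpha)$, so that $s=Gz$. Limits are taken as $\ell\to\infty$, and "w.h.p." means with probability tending to one. For a vector $g$, we denote its positive part by $g_+$ and its restriction to an index set $S$ by $g_S$. An unmarked norm is Euclidean.

Consider the value of the matrix game,
$$
\mathrm{val}(G)\equiv\max\{\min_i(Gz)_i: z\ge0,\ e^Tz=1\}.
$$
Adding $\tau>0$ to every entry of $G$ adds $\tau$ to the value. It changes the law of $G$ by at most $\tau\sqrt{\ell(\ell+1)/(2\pi)}\le\tau\ell$ in total variation. Therefore,
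$$
P\big(0\le\mathrm{val}(G)<\eta/\ell\big)\le\eta\qquad\text{for all }\eta>0.\tag{4}
$$
The LCP is feasible if $\mathrm{val}(G)>0$, and only if $\mathrm{val}(G)\ge0$. We have $\mathrm{val}(G)\ge\mathrm{val}(M)$. The law of $\mathrm{val}(M)$ is symmetric, because $\mathrm{val}(-M^T)=-\mathrm{val}(M)$. Together with (4), this shows that the LCP is feasible with probability at least $1/2$.

We use Gordon's comparison theorem [11] in the following standard form; see also [19].

**Lemma 4.1.** *Let $H\in R^{m\times n}$, $g\in R^m$ and $h\in R^n$ have independent standard normal entries. Let $A,B$ be nonempty compact metric spaces. Let $z:A\to R^n$, $w:A\times B\to R^m$ and $\psi:A\times B\to R$ be continuous, with $\|z\|=1$. Then*
$$
P\Big(\min_A\max_B\,[w^THz+\psi]\le0\Big)\le2P\Big(\min_A\max_B\,[g^Tw+\|w\|h^Tz+\psi]\le0\Big).
$$

*Proof:* Gordon's theorem concerns finite centered Gaussian arrays $X_{ab},Y_{ab}$ for which $EY_{ab}Y_{a'b'}-EX_{ab}X_{a'b'}$ is nonnegative, and is zero whenever $a=a'$. It states that $\min_a\max_b(Y_{ab}+\psi_{ab})$ stochastically dominates $\min_a\max_b(X_{ab}+\psi_{ab})$. This extends to compact index sets by continuity.

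Take $X=g^Tw+\|w\|h^Tz$ and $Y=w^THz+\zeta\|w\|$, where $\zeta$ is an independent standard normal variable. The difference of covariances is $(\|w\|\|w'\|-w^Tw')(1-z^Tz')$, so the theorem applies. Restricting to the event $\zeta\le0$ gives the factor 2. ∎

We first show that nearly feasible vectors are spread over many coordinates.

**Lemma 4.2.** *Let $H$ be as above, with $m,n\in\{\ell,\ell+1\}$. Suppose $\kappa\ge1$, $\kappa\ln\ell=o(\sqrt\ell)$, $0<\theta\to0$ and $\theta^2\sqrt\ell\to\infty$. Then w.h.p. every unit vector $z$ such that $z$ and $Hz$ each have at most $\kappa$ negative entries satisfies*
$$
\|z\|_1>\sqrt\ell/5\qquad\text{and}\qquad\|z_S\|<\theta\ \text{ whenever }|S|\le\kappa.\tag{5}
$$

*Proof:* Let $T$ be the compact set of unit vectors that have at most $\kappa$ negative entries and violate (5). We apply Lemma 4.1 with $\psi=0$. Let $A$ consist of the pairs $(z,I)$, where $z\in T$ and $I$ is a set of $\kappa$ rows. Let $B$ consist of the nonpositive unit vectors of $R^{m-\kappa}$. Let $w$ place such a vector in the positions outside $I$, with zeros on $I$.

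If $Hz$ has at most $\kappa$ negative entries for some $z\in T$, then $\min_A\max_Bw^THz\le0$. After changing the signs of $g$ and $h$, it therefore suffices to prove that w.h.p.
$$
\min_{|I|=\kappa}\|(g_+)_{I^c}\|\ >\ (1-\theta^2/3)\sqrt{\ell/2}\ \ge\ \max_{z\in T}h^Tz.\tag{6}
$$

There is a sequence $\delta\to0$ such that the following hold w.h.p.

- (a) $\|g_+\|^2$ and $\|h_+\|^2$ differ from $\ell/2$ by at most $\delta\theta^2\ell$. This follows from Chebyshev's inequality and $\sqrt\ell=o(\theta^2\ell)$.
- (b) Any $2\kappa$ entries of $g$ or of $h$ have squared norm at most $\delta\theta^2\ell$. Indeed, w.h.p. all squared entries are at most $4\ln\ell$.
- (c) $\sum_i(|h_i|-2)_+^2\le\ell/25$. This follows from the law of large numbers, since $E(|h_1|-2)_+^2<0.03$.

By (a) and (b), the left side of (6) is at least $\sqrt{1-4\delta\theta^2}\sqrt{\ell/2}$. This proves the first inequality for large $\ell$.

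For the second, let $z\in T$. If $\|z\|_1\le\sqrt\ell/5$, then (c) gives
$$
h^Tz\le2\|z\|_1+\sqrt\ell/5\le3\sqrt\ell/5,
$$
which suffices. Otherwise, $\|z_S\|\ge\theta$ for some $|S|\le\kappa$. Add the positions of the negative entries of $z$ to $S$, and put $\rho=\|z_S\|\ge\theta$. By (a) and (b),
$$
h^Tz\le\rho\|h_S\|+\sqrt{1-\rho^2}\,\|h_+\|
\le\Big[\sqrt{2\delta}\,\rho^2+(1-\rho^2/2)(1+\delta\rho^2)\Big]\sqrt{\ell/2}.
$$
For large $\ell$, the bracket is at most $1-\rho^2/3\le1-\theta^2/3$. ∎

**Lemma 4.3.** *If $\kappa\ge1$ and $\kappa\ln\ell=o(\sqrt\ell)$, then w.h.p. the LCP is infeasible or $\mathcal K_0$ is $\kappa$-neighborly.*

*Proof:* Put $L=4\sqrt{\kappa\ln\ell}$ and $\theta=(L\ell^{1/4})^{-1/2}$. Since $L=o(\ell^{1/4})$, we have $\theta^2\sqrt\ell\to\infty$ and $\theta L\to0$.

A set of coordinates corresponds to a set $I$ of rows and a set $J$ of columns of $G$. If it is not the zero set of a point of $\mathcal K_0$, then Motzkin's theorem of the alternative gives a vector $y$ with
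$$
\|y\|=1,\qquad y_i\ge0\ \ (i\notin I),\qquad(G^Ty)_j\le0\ \ (j\notin J).\tag{7}
$$
For every $(I,J)$ with $|I|+|J|\le\kappa$, we make two measurable choices.

- Let $y^{I,J}$ be a solution of (7) if one exists, and a fixed unit vector otherwise. Choose it as a function of the columns outside $J$ only.
- Let $z^I$ be an optimal strategy of the game with the rows $I$ deleted, scaled to unit Euclidean norm. Choose it as a function of the rows outside $I$ only.

By independence, $(G^Ty^{I,J})_J$ and $(Gz^I)_I$ are standard normal vectors of dimension at most $\kappa$. Each has norm exceeding $L$ with probability at most $2^{\kappa/2}\exp(-L^2/4)=2^{\kappa/2}\ell^{-4\kappa}$. There are at most $(2\ell+2)^\kappa$ pairs $(I,J)$. So w.h.p.
$$
\|(G^Ty^{I,J})_J\|\le L\quad\text{and}\quad\|(Gz^I)_I\|\le L\qquad\text{for all }(I,J).\tag{8}
$$

Fix $\eta>0$. Assume that (8) holds, that the conclusion of Lemma 4.2 holds for both $G$ and $-G^T$, and that $\mathrm{val}(G)\ge\eta/\ell$. Suppose that (7) is solvable for some $(I,J)$, and write $y=y^{I,J}$ and $z=z^I$.

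Deleting rows does not decrease the value of the game. Hence $z\ge0$ and $(Gz)_i\ge(\eta/\ell)\|z\|_1$ for $i\notin I$. By this and (7), both $z$ and $y$ satisfy (5). Summing over the rows gives, for large $\ell$,
$$
y^TGz\ \ge\ \frac\eta\ell\|z\|_1\big(\|y\|_1-\sqrt\kappa\big)-\|y_I\|\,\|(Gz)_I\|\ \ge\ \frac\eta{30}-\theta L .
$$
Summing over the columns gives
$$
y^TGz\ \le\ \|(G^Ty)_J\|\,\|z_J\|\ \le\ \theta L .
$$
For large $\ell$ these bounds contradict each other, so $\mathcal K_0$ is $\kappa$-neighborly under our assumptions.

By (4), the probability that the LCP is feasible and $\mathcal K_0$ is not $\kappa$-neighborly is thus at most $\eta+o(1)$. Since $\eta$ is arbitrary, the lemma follows. ∎

For the converse, we delete the columns with the largest sums.

**Lemma 4.4.** *Suppose $\kappa\le\sqrt\ell$ and $\kappa\ln\ell/\sqrt\ell\to\infty$. Let $J$ index the $\kappa$ largest column sums of $M$. Then w.h.p. $\mathcal K_0\cap\{x_J=0\}=\{0\}$.*

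*Proof:* Let $f=e/\sqrt\ell$, and let $Q$ be the orthogonal projection onto $f^\perp$. We may write $G=fa^T-QH$, where $a\in R^{\ell+1}$ and $H$ are independent and standard normal. The set $J$ depends only on $a$. A standard normal variable exceeds $\frac12\sqrt{\ln\ell}$ with probability $\ell^{-1/8+o(1)}$. Since $\kappa\le\sqrt\ell$, w.h.p. $a_j\ge\frac12\sqrt{\ln\ell}$ for all $j\in J$.

Condition on $a$ and apply Lemma 4.1. Let $A$ consist of the unit vectors $z\ge0$ with $z_J=0$, and let $B$ consist of the unit vectors $u\ge0$ in $R^\ell$. Put $w=Qu$ and $\psi=-(f^Tu)(a^Tz)$. Then $w^THz+\psi=-u^TGz$. If its min-max is positive, then no $z\in A$ satisfies $Gz\ge0$, as required. After averaging over $a$, it suffices to show that the other min-max in Lemma 4.1 is positive w.h.p.

Take $u=g_+/\|g_+\|$ and $\rho=f^Tu$. Then $\rho\to\pi^{-1/2}>1/2$ in probability. Put $b=\rho a-\sqrt{1-\rho^2}\,h$. The min-max in question is at least
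$$
\|g_+\|-\|(b_+)_{J^c}\|-|f^Tg|.\tag{9}
$$
Given $g$, the vector $b$ is standard normal. By Chebyshev's inequality, w.h.p. both $\|g_+\|^2$ and $\|b_+\|^2$ equal $\ell/2+o(\kappa\ln\ell)$. Since $h$ is independent of $J$, w.h.p.
$$
\|(b_+)_J\|\ge\rho\|(a_+)_J\|-\|h_J\|\ge\tfrac15\sqrt{\kappa\ln\ell}.
$$
So w.h.p. $\|g_+\|^2-\|(b_+)_{J^c}\|^2\ge\kappa\ln\ell/30$, and the sum of these two norms is at most $2\sqrt\ell$. Then (9) is at least $\kappa\ln\ell/(60\sqrt\ell)-|f^Tg|$, which is positive w.h.p. ∎

**Theorem 4.5.** *Let $M$ and $q$ have independent standard normal entries, and condition on the feasibility of the LCP. Let $r=r(\ell)\ge1$.*

*(i) If $r\ln\ell/\sqrt\ell\to0$, then w.h.p. every run of width $r$ satisfies $\mathcal K_k=\mathcal K_0\ne\mathrm{c.hull}(F)$ for all $k$. This includes Algorithm 4.1 of [14].*

*(ii) If $r\ln\ell/\sqrt\ell\to\infty$, then w.h.p. some run of width $r$ satisfies $\mathcal K_1\ne\mathcal K_0$.*

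*Proof:* Feasibility has probability at least $1/2$, so Lemmas 4.3 and 4.4 remain valid after conditioning. Almost surely, any $\ell+1$ coordinates are linearly independent as functions of $z$. In particular, a nonzero point of $\mathcal K_0$ has at most $\ell$ zero coordinates.

(i) By Lemma 4.3, w.h.p. $\mathcal K_0$ is $(r+1)$-neighborly, and Lemma 3.2 gives $\mathcal K_k=\mathcal K_0$. Since $r+1\ge2$, the face $\{x_1=s_1=0\}$ contains an extreme ray of $\mathcal K_0$. If $\mathcal K_0=\mathrm{c.hull}(F)$, this ray would lie in $F$. It would then have at least $\ell+1$ zero coordinates, which is impossible.

(ii) By Lemma 4.3, we may assume that $\mathcal K_0$ is 1-neighborly. Then $\mathcal B_0$ contains all coordinates, and all problems (1) are feasible. By Lemma 4.4 with $\kappa=\min\{r,\lfloor\sqrt\ell\rfloor\}$, w.h.p. there is an inclusion-minimal set $J$ with $\mathcal K_0\cap\{x_J=0\}=\{0\}$ and $|J|\le r$.

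Pick $j\in J$ and put $u=\sum_{i\in J\setminus\{j\}}x_i$ into $\mathcal U_0$. The minimum defining $\gamma_j(u)$ is attained, so $\gamma_j(u)>0$. By minimality of $J$, some nonzero $v\in\mathcal K_0$ has $u(v)=0$. Its zero coordinates are linearly independent. So, if $s_j(v)=0$, we can perturb $v$ within $\mathcal K_0$ to make $s_j$ positive while keeping its other zero coordinates at zero. The lift of $u$ is negative at $v$. ∎

Note that part (ii) concerns the first cut only. We do not determine the width needed for convergence on Gaussian data.

## 5 The number of inequalities needed in the original space

An attractive feature of Algorithm 4.1 of [14] is that its list grows by a factor of at most $2\ell+1$ per iteration. We now show that no method with this property always reaches the convex hull in $\ell$ iterations.

**Theorem 5.1.** *For every LCP of order $\ell$, the cone $\mathrm{c.hull}(F)$ has at most $4^{\ell^2}$ facets. There are LCPs of order $\ell$, with rational entries of $O(\ell)$ bits, for which it has at least $2^{\ell^2/24-O(\ell)}$ facets.*

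*Proof:* The set $F$ is a union of faces of $\mathcal K_0$. So its convex hull is generated by at most $\binom{2\ell+1}{\ell}\le4^\ell$ rays. Each facet is determined by at most $\ell$ of them, which gives the upper bound.

For the lower bound, we start from a polygon with many edges and a short extended formulation. Such formulations go back to Ben-Tal and Nemirovski [4]. The one below uses the sawtooth expansion of the parabola, as in Yarotsky [20]. Let $f_m$ be the piecewise linear interpolant of $t(1-t)$ at the multiples of $2^{-m}$, and let
$$
\Pi=\{(t,y):0\le t\le1,\ 0\le y\le f_m(t)\}.
$$
For $m\ge1$, $\Pi$ is the projection of the set of $(t,y,w_1,\dots,w_m)\ge0$ satisfying, with $w_0\equiv t$,
$$
w_i\le2w_{i-1},\quad w_i\le2-2w_{i-1}\quad(1\le i\le m),\qquad y\le\sum_{i=1}^m4^{-i}w_i.\tag{10}
$$
To see this, put $\tau=\min\{2t,2-2t\}$. By induction from $f_0=0$, the maximum of the sum in (10) is the maximum of $(w_1+f_{m-1}(w_1))/4$ over $0\le w_1\le\tau$. This function of $w_1$ is increasing, so the maximum is $(\tau+f_{m-1}(\tau))/4=f_m(t)$.

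Write (10) as $Ap+Bw\le b$, where $p=(t,y)$ and $b\ge0$. Note that $Ap+Bw\le0$ and $(p,w)\ge0$ force $p=0$. Define an LCP of order $\ell=2n+3m+2$ by the following table.

| Block of $x$ | Corresponding block of $s=Mx+q\alpha$ |
|---|---|
| $p^i\in R^2$, $1\le i\le n$ | $\big(\sum_{i'\ne i}e^Tp^{i'}\big)e$ |
| $w\in R^m$ | $0$ |
| $\xi\in R$ | $\sum_ie^Tp^i$ |
| $d\in R^{2m+1}$ | $b\alpha-A\sum_ip^i-Bw+\xi e$ |

At a point of $F$, at most one $p^i$ is nonzero. If $p^i\ne0$, then $\xi=0$, and hence $p^i\in\alpha\Pi$. Conversely, every point of $\Pi$, placed in any one block $p^i$, extends to a point of $F$ with $\alpha=1$, $\xi=0$ and $d=0$.

The polygon $\Pi$ has $2^m-1$ edges that avoid the origin. For each $i$, choose one of them and write its inequality as $c_i^Tp\le1$. Then
$$
\sum_{i=1}^nc_i^Tp^i\le\alpha\tag{11}
$$
is valid on $F$. We show that it defines a facet.

First, (11) is tight at all points of $F$ with $p^1=\dots=p^n=0$ and $\alpha=0$. These include the points with $w\ge0$, $\xi$ sufficiently large and $d=0$. They also include the points with $w=0$, $\xi=0$ and $d\ge0$. So they span the whole space of $(w,\xi,d)$, of dimension $3m+2$.

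Second, the endpoints of the chosen edges give $2n$ tight points that are linearly independent modulo this space. Thus the tight points span a space of dimension $\ell$. The point with $x=0$ and $\alpha=1$ lies in $F$ and is not tight. Hence $\mathrm{c.hull}(F)$ has dimension $\ell+1$, and the $(2^m-1)^n$ inequalities (11) define distinct facets.

For general $\ell\ge8$, take $n=\lfloor(\ell-2)/4\rfloor$ and $m=\lfloor(\ell-2)/6\rfloor$, and pad the data with zero rows and columns. Padding multiplies the cone by an orthant, so no facet is lost. ∎

Consider any method that describes its relaxations by explicit lists of linear inequalities in $(x,s,\alpha)$, starting from $\mathcal F_0$. If the list grows by a factor of at most $\ell^{O(1)}$ per iteration, then Theorem 5.1 forces $\Omega(\ell^2/\ln\ell)$ iterations to reach $\mathrm{c.hull}(F)$ in the worst case. The corresponding count gives no superlinear bound for pure 0-1 problems, because a 0-1 polytope in $R^\ell$ has only $2^{O(\ell\ln\ell)}$ facets [13].
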